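# A Short Proof, under Corrected Conditions, of the Oracle Property of Imputed Smooth-Threshold Estimators in Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Zhang and Li (2017) introduced two kernel imputation procedures for additive models with responses missing at random. They stated that the resulting spline estimators converge at the optimal rate and that smooth thresholding removes the irrelevant components. We give a short proof of all these conclusions. After one exchange of summation, both procedures become complete-case least squares with bounded weights, and thresholding perturbs the normal equations of the relevant components by a matrix of norm at most $1/n$. The printed hypotheses need repair, since no tuning parameter satisfies them and they do not identify the components. We delete the contradictory clause and assume the standard nonconcurvity inequality. We also specify a symmetric density kernel of bounded variation and normalized splines of sufficient degree, with the number of knots of the optimal order. No undersmoothing of the kernel is needed.

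**Keywords:** Additive model, missing at random, kernel imputation, weighted least squares, smooth-threshold estimating equations, oracle property.

## 1 Introduction

Let $(\boldsymbol X_i,Y_i,R_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,Y,R)$, where

$$Y=\mu+\sum_{l=1}^p m_l(X_l)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\boldsymbol X)=0,\qquad \mathbb E\varepsilon^2=\sigma^2<\infty. \tag{1}$$

Here $p$ is fixed, $\boldsymbol X=(X_1,\dots,X_p)^\tau\in[0,1]^p$, and $\mathbb E\,m_l(X_l)=0$ for each $l$. The indicator $R\in\{0,1\}$ equals one when $Y$ is observed, and

$$\mathbb P(R=1\mid \boldsymbol X,Y)=\pi(\boldsymbol X)\ge\pi_0>0. \tag{2}$$

Every logistic response model on $[0,1]^p$ satisfies (2). The aim is to estimate the functions $m_l$ and to find those that vanish.

With complete data this problem is well understood. Stone [1] obtained the optimal rate for additive splines, and Newey [2] treated general series estimators. Xue [3] and Huang, Horowitz and Wei [4] selected components by penalization, while Ueki [5] replaced penalties by smooth-threshold estimating equations. For missing data, Zhou, Wan and Wang [6] and Wang and Chen [7] developed kernel imputation for estimating equations. Wu, Zhang and Li [8] combined splines, univariate kernel imputation and smooth thresholding. Their main result, Theorems 1–3 of [8], gives the rate $n^{-r/(2r+1)}$ for components with $r\ge2$ derivatives, before and after thresholding, together with exact removal of the zero components.

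The only earlier argument that we know for this result is the one in [8]. It compares the imputed estimating function with its conditional expectation given all the covariates, and bounds the difference by $O_p((nh)^{-1/2})$, where $h$ is the bandwidth. This bound is insufficient. Under the condition $nh^4\to0$ imposed there, $(nh)^{-1/2}$ is of larger order than $n^{-3/8}$, whereas the required rate is at most $n^{-2/5}$.

We prove the three theorems without making that comparison. Imputation only changes the weight given to each complete case. The weights lie between one and a constant, and least squares with such weights has the usual rate. We therefore never need to know what the imputed values estimate, or how accurately, and one calculation covers all four estimators of [8]. The hypotheses are those of [8] with a contradictory requirement on the tuning parameter removed, a nonconcurvity condition added, and the kernel and spline conventions made explicit. Remark 1 explains each change.

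The ingredients have precedents. Rewriting imputation as weighting is familiar for treatment effects: see Abadie and Imbens [9] for matching, Lin and Han [10, Lemma 3.1] for kernel and other linear smoothers, and Han and Ding [11] for sieves. Our bound on the weights uses Nadaraya's integration by parts [12]. The least squares estimates follow Newey [2], and the step that locates the thresholds is that of [5] and [8]. Our contribution is to combine these into a short and complete proof.

Section 2 defines the estimators and states the results, and Section 3 concludes. The conditions and the proofs are in the Appendix.

## 2 Methodology and Asymptotic Properties

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2[0,1]$, and put

$$a_n=n^{-r/(2r+1)},\qquad k_n=n^{1/(2r+1)}.$$

### 2.1 Estimation

Let $b_1,\dots,b_J$, $J=K+q+1$, be the B-splines of fixed degree $q$ on $[0,1]$ with $K$ equally spaced interior knots. Their centered and normalized versions are

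$$B_{s,l}(x)=\sqrt J\,\{b_s(x)-\mathbb E\,b_s(X_l)\}.$$

Sample means may be used instead of expectations; see Remark 2. Let $\mathbf B_i$ be the vector consisting of $1$ followed by the $p$ blocks $(B_{s,l}(X_{il}))_{s\le J}$. A coefficient vector $\boldsymbol\beta$ likewise has an intercept and blocks $\beta_l=(\beta_{sl})_{s\le J}$. Since $\sum_sB_{s,l}\equiv0$, each block has one redundant direction. We remove it by working in

$$\mathcal V=\Big\{\boldsymbol\beta:\ \sum_s\beta_{sl}=0\ \text{ for every } l\Big\}.$$

This space contains every $\mathbf B_i$.

Put $\phi_i(\boldsymbol\beta)=\mathbf B_i(Y_i-\mathbf B_i^\tau\boldsymbol\beta)$. For a kernel $L$, let $L_h(x)=h^{-1}L(x/h)$ and

$$W_{lj}(x)=\frac{R_jL_{h_l}(X_{jl}-x)}{\sum_{k=1}^nR_kL_{h_l}(X_{kl}-x)},$$

with $0/0=0$. Given numbers $\alpha_l\ge0$ with $\sum_l\alpha_l=1$, the imputed estimating function is

$$U(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\Big\{R_i\phi_i(\boldsymbol\beta)+(1-R_i)\sum_{l=1}^p\alpha_l\sum_{j=1}^nW_{lj}(X_{il})\phi_j(\boldsymbol\beta)\Big\}. \tag{3}$$

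The marginal imputation (MI) of [8] has $\alpha_l=1/p$. Their maximum correlation imputation (MRI) has $\alpha_u=1$, where $X_u$ is the covariate most correlated with the response. We allow the $\alpha_l$ to depend on the data in any way.

Let $\tilde{\boldsymbol\beta}\in\mathcal V$ solve $U(\boldsymbol\beta)=0$, and set $\tilde m_l=\sum_s\tilde\beta_{sl}B_{s,l}$.

### 2.2 Variable Selection

For $\lambda>0$, let $\delta_l=\min\{1,\lambda/|\tilde\beta_l|\}$, with $\delta_l=1$ if $\tilde\beta_l=0$. Let $\Delta$ be the diagonal matrix equal to $0$ on the intercept and to $\delta_l$ on block $l$. The smooth-threshold equation of [8] is

$$(I-\Delta)\,nU(\boldsymbol\beta)+\Delta\boldsymbol\beta=0. \tag{4}$$

Let $\hat{\boldsymbol\beta}\in\mathcal V$ solve (4), and set $\hat m_l=\sum_s\hat\beta_{sl}B_{s,l}$. The two choices of $(\alpha_l)$ above give the estimators called MIVS and MRIVS in [8]. An estimator may be defined arbitrarily when its equation has no unique solution.

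### 2.3 Asymptotic Properties

Number the components so that $m_l\not\equiv0$ for $l\le d$ and $m_l\equiv0$ for $l>d$. Conditions (A1)–(A6) are listed in the Appendix.

**Theorem 1.** Assume (A1)–(A4), (A6) and $K\asymp k_n$. With probability tending to one, the equation $U(\boldsymbol\beta)=0$ has a unique solution in $\mathcal V$. Moreover,

$$\|\tilde m_l-m_l\|=O_p(n^{-r/(2r+1)}),\qquad l=1,\dots,p.$$

Thresholding preserves this rate.

**Theorem 2.** Assume (A1)–(A6) and $K\asymp k_n$. With probability tending to one, equation (4) has a unique solution in $\mathcal V$. Moreover,

$$\|\hat m_l-m_l\|=O_p(n^{-r/(2r+1)}),\qquad l=1,\dots,p.$$

It also recovers the set of relevant components.

**Theorem 3.** Under the assumptions of Theorem 2,

$$\mathbb P\big(\hat m_l\equiv0\text{ for all }l>d,\ \text{ and }\ \hat m_l\not\equiv0\text{ for all }l\le d\big)\to1.$$

**Remark 1.** These conclusions contain those of Theorems 1–3 in [8]. The hypotheses differ as follows.

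(i) Condition (A5) of [8] requires both $n^{r/(2r+1)}\lambda\to\infty$ and $n^{1/2}\lambda\to0$. This is impossible because $r/(2r+1)<1/2$, so the printed theorems are vacuous. We assume only $\lambda\to0$ and $n^{r/(2r+1)}\lambda\to\infty$, the range named in the statement of their Theorem 3.

(ii) The conditions of [8] restrict only the marginal laws of the covariates, and some joint condition is unavoidable. Let $X_1=X_2$ be uniform and let $g(x)=x-1/2$. The pairs $(m_1,m_2)=(2g,0)$ and $(g,g)$ generate the same data, so no estimator is consistent for both. We add the nonconcurvity condition (A6), which supplies the invertibility used tacitly in [8] when solving for $\boldsymbol\beta$. It holds if the joint density is bounded away from zero and infinity [1]. It also holds for Gaussian copula designs, the type simulated in [8], whenever the correlation matrix is nonsingular [13, Corollary 2].

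(iii) We read the printed condition $K=O_p(k_n)$ as $K\asymp k_n$, since a bounded $K$ does not give consistency. The inequality $r\le q+1$ gives the approximation error $O(K^{-r})$, and the factor $\sqrt J$ makes coefficient norms comparable with function norms. Both properties are used in [8]. The kernel is unspecified there, and we take a symmetric density of bounded variation.

(iv) Three assumptions of [8] are not needed: $nh^4\to0$, absolute continuity of the marginal densities, and the logistic form of $\pi$.

### 2.4 Tuning Parameters Selection

Conditions (A3) and (A5) allow random bandwidths and a random $\lambda$. In particular, they cover the bandwidths $h_l=C\hat\sigma_{X_l}n^{-1/3}$ of [8], where $\hat\sigma_{X_l}$ is the sample standard deviation, and the choice $\lambda=a_n\log n$. We do not claim that cross-validation or BIC selects parameters in the required ranges.

**Remark 2.** Theorems 1–3 remain true after either of the following changes.

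(i) The splines are centered at their sample means.

(ii) $K$ depends on the data, both $K/k_n$ and $k_n/K$ are $O_p(1)$, and $\mathbb E(\varepsilon^2\mid\boldsymbol X)$ is bounded.

## 3 Concluding Remark

The proof explains why imputation from a single covariate can succeed although the response probability depends on all of them. The errors have mean zero given the covariates and response indicators, so bounded weights computed from these variables keep them centered. For the same reason, the kernel contributes no smoothing bias that would have to be removed by undersmoothing. Our results concern rates and selection for fixed $p$, and make no claim of an efficiency gain over unweighted complete-case estimation.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $K$ and may change from line to line. The conditions are as follows.

**(A1)** The observations are independent and identically distributed, $p$ is fixed, $\boldsymbol X\in[0,1]^p$, and (1) and (2) hold with $\mathbb E\,m_l(X_l)=0$.

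**(A2)** Each $X_l$ has a density $f_l$ with $0<C_1\le f_l\le C_2<\infty$ on $[0,1]$.

**(A3)** $L$ is a symmetric probability density of finite total variation $V(L)$. The bandwidths are measurable with respect to $\mathcal F=\sigma(\boldsymbol X_i,R_i:i\le n)$, and $h_l\to0$ and $nh_l^2\to\infty$ in probability.

**(A4)** Each $m_l$ belongs to $C^r[0,1]$, where $2\le r\le q+1$.

**(A5)** $\lambda\to0$ and $\lambda/a_n\to\infty$ in probability.

**(A6)** There is $\kappa>0$ such that $\mathbb E\{\sum_lg_l(X_l)\}^2\ge\kappa\sum_l\mathbb E\,g_l(X_l)^2$ whenever the $g_l(X_l)$ are square integrable with mean zero.

We use three classical facts.

**(F1)** The $b_s$ are nonnegative and sum to one, and $c|a|^2\le J\|\sum_sa_sb_s\|^2\le C|a|^2$ for all $a\in\mathbb R^J$ [14, Chapter 5].

**(F2)** If $g\in C^r[0,1]$ and $r\le q+1$, some linear combination of the $b_s$ is uniformly within $O(K^{-r})$ of $g$ [15, Chapter XII].

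**(F3)** The empirical distribution function of an independent sample from any $F$ satisfies $\sup|F_n-F|=O_p(n^{-1/2})$ [16].

We first translate (F1) and (F2) to the centered basis. By (F1), $|\mathbf B_i|^2\le1+2pJ\le CK$. If $\sum_sa_s=0$, then $\sum_sa_sB_{s,l}=\sqrt J\sum_s(a_s-t)b_s$ for a constant $t$, and $\sum_s(a_s-t)^2\ge|a|^2$. Also, centering does not increase a second moment. Hence (F1) and (A2) give

$$c|a|\le\Big\|\sum_sa_sB_{s,l}\Big\|\le C|a|\qquad\text{whenever }\sum_sa_s=0. \tag{5}$$

Since $\mathbb E\,m_l(X_l)=0$, centering the approximant in (F2) at most doubles its error. Thus there is $\boldsymbol\beta^0\in\mathcal V$, with intercept $\mu$ and with $\beta_l^0=0$ for $l>d$, such that

$$\sup_x\Big|m_l(x)-\sum_s\beta^0_{sl}B_{s,l}(x)\Big|\le CK^{-r}\le Ca_n. \tag{6}$$

By (5) and (6), $c\le|\beta_l^0|\le C$ for $l\le d$ and all large $n$.

**Proof of Theorem 1.** Exchanging the sums over $i$ and $j$ in (3) gives

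$$U(\boldsymbol\beta)=\frac1n\sum_jw_j\mathbf B_j(Y_j-\mathbf B_j^\tau\boldsymbol\beta)=U(\boldsymbol\beta^0)-A(\boldsymbol\beta-\boldsymbol\beta^0), \tag{7}$$

where

$$w_{lj}=R_j+\sum_i(1-R_i)W_{lj}(X_{il}),\qquad w_j=\sum_l\alpha_lw_{lj},\qquad A=\frac1n\sum_jw_j\mathbf B_j\mathbf B_j^\tau.$$

*The weights are bounded.* Fix $l$. For $t=0,1$, let $F_t(y)=\mathbb P(X_l\le y,R=t)$, let $F_{n,t}$ be its empirical version, and put $\hat f_t(x)=\int L_{h_l}(y-x)\,dF_{n,t}(y)$. Integration by parts yields

$$\sup_x\Big|\hat f_t(x)-\int L_{h_l}(y-x)\,dF_t(y)\Big|\le\frac{V(L)}{h_l}\sup|F_{n,t}-F_t|=o_p(1).$$

The last step uses (A3) and (F3), the latter for the variable equal to $X_l$ if $R=t$ and to $2$ otherwise. The density of $F_0$ is at most $C_2$, and that of $F_1$ is at least $\pi_0C_1$ on $[0,1]$. For $x\in[0,1]$ we also have $\int_0^1L_{h_l}(y-x)\,dy\ge\int_0^{1/(2h_l)}L=1/2-o_p(1)$. So, with probability tending to one, $\hat f_0\le C$ and $\hat f_1\ge c$ on $[0,1]$. By the symmetry of $L$, we then have, for every $j$,

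$$R_j\le w_{lj}\le R_j\Big\{1+\frac{\hat f_0(X_{jl})}{\inf_{[0,1]}\hat f_1}\Big\}\le CR_j. \tag{8}$$

The convex combinations $w_j$ also lie between $R_j$ and $CR_j$.

*The matrix is invertible.* Let $G=n^{-1}\sum_jR_j\mathbf B_j\mathbf B_j^\tau$. By (5), (A2), (A6) and the Cauchy–Schwarz inequality, $\mathbb E(\mathbf B_1^\tau v)^2\asymp|v|^2$ for $v\in\mathcal V$. By (2), the same holds for $v^\tau(\mathbb EG)v$. In the Frobenius norm,

$$\mathbb E\|G-\mathbb EG\|_F^2\le n^{-1}\mathbb E|\mathbf B_1|^4\le CK^2/n\to0. \tag{9}$$

Hence there are events $\Omega_n\in\mathcal F$, with $\mathbb P(\Omega_n)\to1$, on which (8) holds for all $l$ and

$$c|v|^2\le v^\tau Gv\le C|v|^2,\qquad v\in\mathcal V. \tag{10}$$

On $\Omega_n$ we have $v^\tau Av\ge v^\tau Gv\ge c|v|^2$ for $v\in\mathcal V$. Both $A$ and $U$ take values in $\mathcal V$. Thus (7) has a unique zero $\tilde{\boldsymbol\beta}\in\mathcal V$, and $|\tilde{\boldsymbol\beta}-\boldsymbol\beta^0|\le C|U(\boldsymbol\beta^0)|$.

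*The vector $U(\boldsymbol\beta^0)$ is small.* By (6), $Y_j-\mathbf B_j^\tau\boldsymbol\beta^0=\varepsilon_j+e_j$ with $|e_j|\le Ca_n$. Therefore

$$U(\boldsymbol\beta^0)=\sum_l\alpha_lZ_l+\frac1n\sum_jw_j\mathbf B_je_j,\qquad Z_l=\frac1n\sum_jw_{lj}\mathbf B_j\varepsilon_j.$$

Given $\mathcal F$, the $w_{lj}$ are fixed, and by (1) and (2) the $\varepsilon_j$ are independent with mean zero. Consequently

$$\mathbb E\big(1_{\Omega_n}|Z_l|^2\big)=\frac1{n^2}\sum_j\mathbb E\big(1_{\Omega_n}w_{lj}^2|\mathbf B_j|^2\varepsilon_j^2\big)\le CK/n\le Ca_n^2.$$

So $|\sum_l\alpha_lZ_l|\le\sum_l|Z_l|=O_p(a_n)$, however the $\alpha_l$ are chosen. For the remaining term, on $\Omega_n$ every unit vector $v\in\mathcal V$ satisfies

$$\Big|\frac1n\sum_jw_j(v^\tau\mathbf B_j)e_j\Big|\le\frac{Ca_n}{n}\sum_jR_j|v^\tau\mathbf B_j|\le Ca_n(v^\tau Gv)^{1/2}\le Ca_n.$$

We conclude that

$$|U(\boldsymbol\beta^0)|=O_p(a_n),\qquad|\tilde{\boldsymbol\beta}-\boldsymbol\beta^0|=O_p(a_n). \tag{11}$$

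The theorem now follows from (5) and (6). ∎

**Proof of Theorem 2.** By (11), $|\tilde\beta_l|\ge c-o_p(1)$ for $l\le d$, and $|\tilde\beta_l|=O_p(a_n)$ for $l>d$. Thus (A5) implies that, with probability tending to one,

$$\delta_l\le\tfrac12\quad(l\le d),\qquad\delta_l=1\quad(l>d). \tag{12}$$

Work on the intersection of this event with $\Omega_n$. Let $P$ be the projection that sets the blocks $l>d$ to zero. Let $D$ be the diagonal matrix equal to $\delta_l/\{n(1-\delta_l)\}$ on block $l\le d$ and to zero elsewhere. Its entries lie in $[0,1/n]$.

For $\boldsymbol\beta\in\mathcal V$, equation (4) says exactly that $\boldsymbol\beta\in P\mathcal V$ and $PU(\boldsymbol\beta)+D\boldsymbol\beta=0$. By (7), the latter equation is

$$(PA-D)(\boldsymbol\beta-\boldsymbol\beta^0)=PU(\boldsymbol\beta^0)+D\boldsymbol\beta^0.$$

Both $\boldsymbol\beta^0$ and the right side lie in $P\mathcal V$. The matrix $PA-D$ maps $P\mathcal V$ into itself, and $v^\tau(PA-D)v\ge(c-1/n)|v|^2$ on that space. For large $n$ the solution therefore exists and is unique, and

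$$|\hat{\boldsymbol\beta}-\boldsymbol\beta^0|\le C\big\{|U(\boldsymbol\beta^0)|+|\boldsymbol\beta^0|/n\big\}=O_p(a_n).$$

Apply (5) and (6) again. ∎

**Proof of Theorem 3.** On the event (12), block $l>d$ of equation (4) reads $\hat\beta_l=0$. For $l\le d$, Theorem 2 gives $\|\hat m_l\|\to\|m_l\|>0$ in probability. ∎

**Proof of Remark 2.** (i) Let $\bar B_l$ be the sample mean of block $l$ of the $\mathbf B_i$. Sample centering reparametrizes the intercept and subtracts from block $l$ of $U$ the vector $\bar B_l$ times the intercept coordinate of $U$. That coordinate is zero at a solution of either equation, so the blocks $\tilde\beta_l$ and $\hat\beta_l$ are unchanged. The estimated functions shift by $-\tilde\beta_l^\tau\bar B_l$ and $-\hat\beta_l^\tau\bar B_l$. These constants vanish when the block does, and they are $O_p(a_n)$ because $\mathbb E|\bar B_l|^2\le CK/n$.

(ii) The $w_{lj}$ do not depend on $K$. It therefore suffices to prove (10) and $|Z_l|=O_p(a_n)$ uniformly over the $O(k_n)$ integers $K$ in any range $[ck_n,Ck_n]$. Summing (9) over this range gives $O(k_n^3/n)\to0$, so we may assume that (10) holds on $\Omega_n$ for all these $K$. Next write

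$$n^2|Z_l|^2=\sum_jw_{lj}^2|\mathbf B_j|^2\varepsilon_j^2+T_K,$$

where $T_K$ collects the off-diagonal terms. On $\Omega_n$, the first sum is at most $Ck_n\sum_j\varepsilon_j^2=O_p(nk_n)$ for all these $K$, and

$$\mathbb E(T_K^2\mid\mathcal F)\le C\sum_{i,j}R_iR_j(\mathbf B_i^\tau\mathbf B_j)^2=Cn^2\operatorname{tr}(G^2)\le Cn^2k_n.$$

Summing over $K$ gives $\max_K|T_K|=O_p(nk_n)$. Hence $\max_K|Z_l|^2=O_p(k_n/n)=O_p(a_n^2)$. ∎

## References

1. C. J. Stone, "Additive regression and other nonparametric models," *The Annals of Statistics*, vol. 13, pp. 689–705, 1985.
2. W. K. Newey, "Convergence rates and asymptotic normality for series estimators," *Journal of Econometrics*, vol. 79, pp. 147–168, 1997.
3. L. Xue, "Consistent variable selection in additive models," *Statistica Sinica*, vol. 19, pp. 1281–1296, 2009.
4. J. Huang, J. L. Horowitz, and F. Wei, "Variable selection in nonparametric additive models," *The Annals of Statistics*, vol. 38, pp. 2282–2313, 2010.
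5. M. Ueki, "A note on automatic variable selection using smooth-threshold estimating equations," *Biometrika*, vol. 96, pp. 1005–1011, 2009.
6. Y. Zhou, A. T. K. Wan, and X. Wang, "Estimating equations inference with missing data," *Journal of the American Statistical Association*, vol. 103, pp. 1187–1199, 2008.
7. D. Wang and S. X. Chen, "Empirical likelihood for estimating equations with missing values," *The Annals of Statistics*, vol. 37, pp. 490–517, 2009.
8. J. Wu, J. Zhang, and G. Li, "Variable selection for additive models with missing response at random," *Journal of Advanced Statistics*, vol. 2, no. 1, 2017, doi:10.22606/jas.2017.21001.
9. A. Abadie and G. W. Imbens, "Large sample properties of matching estimators for average treatment effects," *Econometrica*, vol. 74, pp. 235–267, 2006.
10. Z. Lin and F. Han, "On regression-adjusted imputation estimators of the average treatment effect," arXiv:2212.05424, 2022.
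11. F. Han and P. Ding, "Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect," arXiv:2609.38692, 2026.
12. E. A. Nadaraya, "On non-parametric estimates of density functions and regression curves," *Theory of Probability and Its Applications*, vol. 10, pp. 186–190, 1965.
13. Z. Guo and C.-H. Zhang, "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models," arXiv:1904.12897, 2019.
14. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
15. C. de Boor, *A Practical Guide to Splines*, revised ed. Springer, 2001.
16. A. Dvoretzky, J. Kiefer, and J. Wolfowitz, "Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator," *The Annals of Mathematical Statistics*, vol. 27, pp. 642–669, 1956.
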